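# Sharp Logarithmic Exponents and Degree–Height Bounds for Putinar Certificates

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a fixed Archimedean quadratic module, the worst-case certificate degree at positivity margin $\delta$ is known to have order $\delta^{-1/2}\log^2(1/\delta)$. For preorderings one logarithm suffices. We show that these are the two ends of an infinite scale. We attach a combinatorial index $k\in\{1,2,\dots,\infty\}$ to the generators and prove the degree bound $O(\delta^{-1/2}\log^{1+1/k}(1/\delta))$. The bound is sharp for every prescribed family of constraint products, and every value of $k$ occurs. For a sum of two preorderings the worst-case exponent is $3/2$. We also find the optimal degree when the multipliers must be bounded by $e^B$. With $\Lambda=\log^{1+1/k}(1/\delta)$ and $B\ge C\Lambda$, it has order $\Lambda\delta^{-1/2}+\Lambda^2/(\delta B)$.

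## 1. Introduction

### 1.1 The logarithm in the positivity-margin problem

An Archimedean quadratic module contains every polynomial that is positive on its feasible set [Pu]. Zhao and Gan [ZG] and Taveira Blomenhofer et al. [TB] determined the worst-case degree of such a representation. At margin $\delta$ it is $\delta^{-1/2}$ times two logarithms for quadratic modules, and times one logarithm for preorderings. We ask what governs the exponent of the logarithm, and how the degree changes when the size of the multipliers is limited.

Let $\Sigma$ be the cone of sums of squares (SOS) in $\mathbb R[x_1,\dots,x_n]$. Fix polynomials $g_1,\dots,g_m,h_1,\dots,h_l$ with $K=\{g\ge0,\ h=0\}\neq\varnothing$. Identify $\{0,1\}^m$ with $\mathbb F_2^m$. A *product family* is a set $\mathcal F\subseteq\mathbb F_2^m$ containing $0$ and the unit vectors. We study Archimedean modules
$$
\mathcal M=\sum_{\beta\in\mathcal F}g^\beta\,\Sigma+(h_1,\dots,h_l),\qquad r^2-\|x\|^2\in\mathcal M,\qquad Q=[-4r,4r]^n. \tag{1.1}
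$$
Every finitely generated Archimedean module has this form, with the smallest family. The largest family gives the preordering.

A *certificate* for $f$ is an identity $f=\sum_\beta g^\beta\sigma_\beta+\sum_ih_i\lambda_i$ with $\sigma_\beta\in\Sigma$. Its *degree* is the largest degree of a summand, and $d_{\mathcal M}(f)$ is the least possible degree. Its *height* is the largest supremum norm on $Q$ of a multiplier $\sigma_\beta$ or $\lambda_i$.

**Definition 1.1.** Let $A$ be an affine space over $\mathbb F_2$ with direction space $V\ne0$. A set $F\subseteq A$ is

- *$1$-rich* in $A$ if no affine hyperplane contains it;
- *$2$-rich* in $A$ if every vector of $V$ is a difference of two of its points;
- *$(k+2)$-rich* in $A$, for $k\ge1$, if every nonzero subspace $N\subseteq V$ has a coset $A'\subseteq A$ in which $F\cap A'$ is $k$-rich;
- *$\infty$-rich* in $A$ if it is $k$-rich for all $k$.

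For nonempty $I\subseteq[m]$, let $k_I\in\{1,2,\dots,\infty\}$ be the largest $k$ such that the *face* $\mathcal F_I=\mathcal F\cap\mathbb F_2^I$ is $k$-rich in $\mathbb F_2^I$. The *indices* of the family and of the presentation (1.1) are
$$
k(\mathcal F)=\min_Ik_I,\qquad k(\mathcal M)=\min\{k_I:\ \text{the }g_i,\ i\in I,\text{ have a common zero in }K\}.
$$
We use the conventions $\min\varnothing=\infty$ and $1/\infty=0$.

**Theorem 1.2 (Sharp exponent and degree–height bound).** Write $\Lambda=\log^{1+1/k}(e/\delta)$.

**(a)** Fix $\mathcal M$ as in (1.1) and $D\ge1$, and let $k=k(\mathcal M)$. There is a constant $C$ with the following property. If $\deg f\le D$, $\|f\|_Q\le1$, $f|_K\ge\delta>0$ and $B\ge C\Lambda$, then $f$ has a certificate of height at most $e^B$ and degree at most
$$
C\left(\frac{\Lambda}{\sqrt\delta}+\frac{\Lambda^2}{\delta B}\right). \tag{1.2}
$$
In particular,
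$$
d_{\mathcal M}(f)\le C\,\delta^{-1/2}\log^{1+1/k}(e/\delta). \tag{1.3}
$$

**(b)** For every product family $\mathcal F$ with $m\ge1$, there is a fixed module (1.1) with this family and with index $k=k(\mathcal F)$ for which (1.2) is attained. That is, there are $c>0$ and affine polynomials $f_\delta$ with $\|f_\delta\|_Q\le1$ and $\min_Kf_\delta=\delta$ such that, for all small $\delta$ and all $B\ge\Lambda$, every certificate for $f_\delta$ of height at most $e^B$ has degree at least
$$
c\left(\frac{\Lambda}{\sqrt\delta}+\frac{\Lambda^2}{\delta B}\right).
$$

**(c)** Every $k\in\{1,2,\dots,\infty\}$ is the index of some product family.

### 1.2 Examples and sharpness

Section 7 computes the following worst cases.

| Permitted products | Index | Optimal degree |
|---|---|---|
| at most $s$ factors, with $2s<m$ | $1$ | $\delta^{-1/2}\log^2(1/\delta)$ |
| all products within each of two blocks of size at least $2$ | $2$ | $\delta^{-1/2}\log^{3/2}(1/\delta)$ |
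| the families of Proposition 7.2 | any $k$ | $\delta^{-1/2}\log^{1+1/k}(1/\delta)$ |
| at most $s$ factors, with at most $2s$ constraints active at each point | $\infty$ | $\delta^{-1/2}\log(1/\delta)$ |

The simplest instance of the second row is $\operatorname{QM}(g_1,g_2,g_1g_2,g_3,g_4,g_3g_4)$. With $s=1$, the last row covers ordinary Putinar modules with any number of generators, provided no three vanish together on $K$.

When $k=1$, the order in (1.3) is that of [ZG] and cannot be lowered in general. The gain in that case is (1.2). Height $\exp O(\log^2(1/\delta))$ is available in degree $O(\delta^{-1}\log^2(1/\delta))$. At the optimal degree, a height exponential in the degree is unavoidable in the worst case.

### 1.3 Proof architecture and the role of the index

Both halves of the proof follow the recursion in Definition 1.1.

*Upper bound.* Section 3 turns a preordering refutation with margin $e^{-j^k}$ into a refutation that uses only $\mathcal F$, with degree $O(j)$ and size $e^{O(j^{k+1})}$. Section 4 applies this locally, glues the results, and removes the Stengle multiplier.

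*Lower bound.* For a family that is not $(k+1)$-rich, Section 5 constructs constraints whose weighted sums of degree $j$ cancel by at most a factor $e^{O(j^{k+1})}$. Section 6 places a small copy of them just outside a feasible set.

**Position relative to previous work.** Since $k\ge1$, part (a) contains the upper bound of [ZG, Theorem 1.1]. With $k=\infty$ it contains their bounds for preorderings and for two generators. The general route, from a Stengle identity through Chebyshev elimination, is theirs. So is the idea of restricting a certificate to an infeasible slice. The index, the two inductions of Sections 3 and 5, and the degree–height relation are new. Section 8 gives further attributions.

## 2. Preliminaries

**Notation.** We write $\|p\|_X$ for the supremum norm on $X$ and $\|p\|_1$ for the sum of the absolute values of the coefficients. Constants $c,C>0$ and implied constants depend only on fixed data and may change between occurrences.

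**Polynomial growth.** Let $\deg p\le d$ with $d\ge1$. Bernstein's growth lemma, applied in each variable, gives two standard estimates. If $X\subset\mathbb R^n$ is compact with nonempty interior and $Y\subset\mathbb C^n$ is bounded, then
$$
\|p\|_1+\|p\|_Y\le C^d\|p\|_X. \tag{2.1}
$$
If $|\operatorname{Re}z_i|\le2$ and $|\operatorname{Im}z_i|\le\rho\le1$ for all $i$, then
$$
|p(z)|\le e^{Cd\rho}\|p\|_{[-4,4]^n}. \tag{2.2}
$$

**Rich sets.** Richness is invariant under affine isomorphisms and passes to supersets. We use three further facts.

- **(R1)** A $(k+1)$-rich set is $k$-rich. This is clear for $k=1$. For $k=2$ take $\dim N=1$. The rest follows by induction.
- **(R2)** A set containing more than half of $A$ is $\infty$-rich. It meets each of its translates, and for every $N$ it contains more than half of some coset.
- **(R3)** If $F$ is $\infty$-rich, every $N\ne0$ has a coset in which $F$ is $\infty$-rich. This follows from (R1), since there are finitely many cosets.

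**Approximation by sums of squares.** In the next three lemmas and in Section 4 we rescale so that $Q=[-1,1]^n$. Then each $1-x_i^2$ has a fixed certificate. We write $T_N,U_N$ for the Chebyshev polynomials.

**Lemma 2.1 (Absorption).** If $\deg E\le d$ and $\|E\|_Q\le\tau(2d+2)^{-n}$, then $\tau+E$ has a certificate of degree $2d+O(1)$ and height $O(\tau(d+1)^2)$.

*Proof.* Expand $E=\sum c_\alpha T_\alpha$, where $T_\alpha=\prod_iT_{\alpha_i}(x_i)$. Since $|c_\alpha|\le2^n\|E\|_Q$, we have $\sum|c_\alpha|\le\tau$. So it suffices to certify $1\pm T_\alpha$, and
$$
2(1\pm T_\alpha)=(1\pm T_\alpha)^2+\sum_{i:\,\alpha_i>0}(1-x_i^2)\,U_{\alpha_i-1}(x_i)^2\prod_{i'<i}T_{\alpha_{i'}}(x_{i'})^2.
$$
Finally, $|U_{\alpha_i-1}|\le d$ on $[-1,1]$. ∎

**Lemma 2.2.** Let $R\in\mathbb R[t]$ have degree at most $N$, with $0\le R\le H$ on $[-1,1]$. Then $R+H2^Nt^{2M}$ is SOS for every integer $M\ge N$.

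*Proof.* For $|t|\ge1$ we have $|R(t)|\le H(2|t|)^N$. So this univariate polynomial is nonnegative on $\mathbb R$. ∎

**Lemma 2.3 (Partition of unity).** Fix a finite open cover $(O_i)$ of $Q$. For every $M\ge1$ there are SOS polynomials $\phi_i$ of degree $O(M)$ with $|1-\sum_i\phi_i|\le e^{-M}$ on $Q$ and $\phi_i\le e^{-M}$ on $Q\setminus O_i$.

*Proof.* The $(N+1)^n$ tensor Bernstein polynomials of $[-2,2]^n$ sum to $1$. By Hoeffding's inequality, the one with node $\zeta$ is at most $e^{-cN\|x-\zeta\|^2}$ at $x\in Q$. Choose $\rho>0$ such that the intersection of $Q$ with any ball of radius $\rho$ lies in some $O_i$. Assign each node to such an $i$, and add up the polynomials assigned to $i$.

Now apply Lemma 2.2 to each univariate factor, with $t$ equal to half the coordinate and with exponent $2N$. This makes the factor SOS and changes it by at most $2^{-N}$ on $Q$. Take $N$ to be a large multiple of $\lceil M\rceil$. ∎

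## 3. Refutations with prescribed products

This section does not involve $\mathcal M$. Take indeterminates $y_1,\dots,y_m$ and $s_\alpha$ for $0\ne\alpha\in\mathbb F_2^m$. For $0<\eta\le1/e$, let $\mathcal T$ be the preordering generated by
$$
1-y_i^2,\qquad 1-s_\alpha^2,\qquad s_\alpha,\qquad -\eta-\sum_{\alpha\ne0}y^\alpha s_\alpha. \tag{3.1}
$$
These conditions describe a refutation of $y\ge0$ that may use all products.

**Theorem 3.1 (Universal refutation).** If $k(\mathcal F)\ge k$, then $-1\in\sum_{\beta\in\mathcal F}y^\beta\mathcal T$. With $\lambda=\log(1/\eta)$, the SOS multipliers in this representation can be chosen with degree $O(\lambda^{1/k})$ and coefficient norm $\exp O(\lambda^{1+1/k})$.

**Proof strategy.** Up to an SOS factor, each weight $y^\beta$ can be replaced by a rational function of degree $O(j)$ whose modulus lies between $e^{-O(j^{k-1})}$ and $1$. An inequality proved inside one coset of the family can then be moved to the whole module at a cost $e^{O(j^{k-1})}$. Induction inside the cosets gives inequalities strong enough to pay this cost.

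### 3.1 Sequences of polynomials and case distinctions

We let a ring keep track of degrees and sizes. For $a\ge2$, let $\mathcal R_a[z]$ be the ring of sequences $p=(p_j)_{j\ge1}$ of real polynomials in $z$ with
$$
\deg p_j=O(j),\qquad \|p_j\|_1\le e^{O(j^a)}.
$$
Any expression containing $j$ denotes such a sequence. Preorderings of $\mathcal R_a[z]$ are understood to contain every element whose terms are all SOS. A *scale* is a sequence of positive numbers that is a unit of $\mathcal R_a[z]$.

If $\kappa$ is a scale and $\kappa^2-p^2$ lies in a preordering, so does $\kappa\pm p$, because $2\kappa(\kappa\pm p)=(\kappa\pm p)^2+\kappa^2-p^2$. Applying this identity to monomials and telescoping $1-z^{2\alpha}$ gives the following.

> **(3.2)** A preordering that contains all $1-z_i^2$ contains $\|p\|_1\pm p$ for every $p\in\mathcal R_a[z]$.

**Lemma 3.2 (Case distinction).** Let $\mathcal N\ni1$ be a module over a preordering of $\mathcal R_a[z]$ containing all $1-z_i^2$. Let $z_1,\dots,z_q$ be some of the variables, and let $\tau=e^{-cj^{a-1}}$. For $S\subseteq[q]$ put
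$$
w_i=z_i^2-\tau^6\quad(i\in S),\qquad w_i=\tau^2-z_i^2\quad(i\notin S).
$$
For an integer $L\ge1$ put
$$
u_i=(z_i/\tau^2)^{2Lj},\qquad P_S=\prod_{i\in S}u_i,\qquad Z=\sum_{S'\subseteq[q]}P_{S'}.
$$
If $-1\in\sum_{J\subseteq[q]}w^J\mathcal N$, then for every $c'>0$ and all large $L$,
$$
e^{-c'j^a}Z-P_S\in\mathcal N.
$$

*Proof.* The binary form $X^{2Lj}(X^2-Y^2)+Y^{2Lj+2}$ is nonnegative, hence SOS. Taking $(X,Y)=(z_i,\tau^3)$ or $(\tau,z_i)$ shows that
$$
\sigma_i=u_iw_i+\tau^{2Lj}\tau^6\quad(i\in S),\qquad \sigma_i=w_i+\tau^{2Lj}z_i^2u_i\quad(i\notin S)
$$
are SOS. Write $-1=\sum_Jw^Jn_J$ with $n_J\in\mathcal N$. Then
$$
\sum_Jn_J\prod_{i\in J}\sigma_i\prod_{i\in S\setminus J}u_i\in\mathcal N.
$$
Expand the $\sigma_i$. The leading terms add up to $-P_S$. Each of the at most $4^q$ other terms has the form $\tau^{2Lj}P_{S'}\,p$ with $\|p\|_1\le2^q\max_J\|n_J\|_1$. Since $P_{S'}$ is a square, (3.2) gives
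$$
8^q\tau^{2Lj}\max_J\|n_J\|_1\cdot Z-P_S\in\mathcal N.
$$
The $n_J$ do not depend on $L$, and $\tau^{2Lj}=e^{-2cLj^a}$. ∎

### 3.2 Finite index

Let $k<\infty$ and $\eta=e^{-cj^k}$, where $c\ge1$ is arbitrary. We now regard $\mathcal T$ as a preordering of $\mathcal R_{k+1}[y,s]$. Let $\mathcal T^*$ be obtained from it by adjoining all $y_i^2-\eta$.

**Proposition 3.3.** If $F\ni0$ is $k$-rich in $\mathbb F_2^m$, then $-1\in\sum_{\beta\in F}y^\beta\mathcal T^*$.

*Proof.* We use induction on $k$, for all $m$, $F$ and $c$ at once.

Let $\mathcal A$ be the localization of $\mathcal R_{k+1}[y,s]$ at $1+\mathcal T^*$, and put
$$
\widehat{\mathcal T}=\{t/v^2:\ t\in\mathcal T^*,\ v\in1+\mathcal T^*\},\qquad \widehat{\mathcal M}=\sum_{\beta\in F}y^\beta\widehat{\mathcal T}.
$$
It suffices to show $-1\in\widehat{\mathcal M}$. Indeed, clearing denominators then puts some $-v^2$ in $\sum y^\beta\mathcal T^*$, and $v^2-1\in\mathcal T^*$. A scale plus an element of $\mathcal T^*$ is a unit of $\mathcal A$ with inverse in $\widehat{\mathcal T}$. In particular, the $y_i$ are units.

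*A bounded refutation.* Put $a_\alpha=y^\alpha s_\alpha$ for $\alpha\ne0$, and $a_0=-\sum_{\alpha\neq0}a_\alpha\in\eta+\mathcal T^*$. Define
$$
\Omega=\sum_\alpha a_\alpha^2\in\eta^2+\mathcal T^*,\qquad b_\gamma=\frac1\Omega\sum_\alpha a_\alpha a_{\alpha+\gamma}\quad(\gamma\ne0).
$$
We have $\sum_\alpha a_\alpha=0$ and $2\Omega(1\pm b_\gamma)=\sum_\alpha(a_\alpha\pm a_{\alpha+\gamma})^2$. Hence
$$
b_\gamma\in y^\gamma\widehat{\mathcal T},\qquad 1\pm b_\gamma\in\widehat{\mathcal T},\qquad \sum_{\gamma\ne0}b_\gamma=-1. \tag{3.3}
$$
For each fixed $L$ we have $\Omega^{2Lj}\in\eta^{4Lj}+\mathcal T^*$, and $\eta^{4Lj}$ is a scale. So $\Omega^{2Lj}$ is an admissible denominator. Substituting $z_\gamma\mapsto b_\gamma$ therefore defines a homomorphism $\psi:\mathcal R_a[z]\to\mathcal A$ for $a\le k+1$. It sends SOS sequences into $\widehat{\mathcal T}$.

*Normalized weights.* Put $\xi=e^{-j^{k-1}}$ if $k\ge2$. If $k=1$, let $\xi\in(0,1)$ be a constant to be chosen below. We claim that for every $\beta$ there is a unit $\rho_\beta$ of $\mathcal A$ with
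$$
\rho_\beta\in y^\beta\widehat{\mathcal T},\qquad 1-\rho_\beta^2\in\widehat{\mathcal T},\qquad \rho_\beta^2-\xi^4\in\widehat{\mathcal T}. \tag{3.4}
$$
Choose $M=O(j)$ with $\xi^{2M}\le\eta^m$, and split Newman's product [Ne] into even and odd parts:
$$
\Phi(t)=\prod_{i=0}^M(t+\xi^i)=\Phi_0(t^2)+t\,\Phi_1(t^2).
$$
Both $\Phi_0$ and $\Phi_1$ have nonnegative coefficients, norm $e^{O(j)}$, and constant term at least $\Phi(0)=e^{-O(j^{k+1})}$.

Let $\xi^M\le t\le1$. Every factor of $\Phi(-t)/\Phi(t)$ has modulus at most $1$, and one has modulus at most $(1-\xi)/(1+\xi)$. Thus $\xi\le t\Phi_1(t^2)/\Phi_0(t^2)\le1/\xi$. It follows that
$$
\Phi_0(v)^2-\xi^2v\,\Phi_1(v)^2\quad\text{and}\quad v\,\Phi_1(v)^2-\xi^2\Phi_0(v)^2
$$
are nonnegative on $[\eta^m,1]$. By the Markov–Lukács theorem, each equals $\sigma_0+(v-\eta^m)(1-v)\sigma_1$ with $\sigma_0,\sigma_1$ SOS of degree $O(j)$. Evaluating on $[1/2,3/4]$ and using (2.1) gives $\|\sigma_i\|_1\le e^{O(j)}$. Therefore
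$$
\rho_\beta=\xi\,y^\beta\,\Phi_1((y^\beta)^2)/\Phi_0((y^\beta)^2)
$$
satisfies (3.4).

*Removing a weight.* For $\rho=\rho_\beta$ and any $Y,P\in\mathcal A$,
$$
\rho\,(Y+P)\Bigl(\frac{1-\rho^{-1}}2\Bigr)^2+\rho\,(Y-P)\Bigl(\frac{1+\rho^{-1}}2\Bigr)^2=\frac{\rho+\rho^{-1}}2\,Y-P.
$$
By (3.4), both $\xi^{-2}-\rho$ and $\xi^{-2}-\rho^{-1}$ lie in $\widehat{\mathcal T}$. So
$$
Y\in\widehat{\mathcal T},\quad y^\beta(Y\pm P)\in\widehat{\mathcal M}\quad\Longrightarrow\quad \xi^{-2}Y-P\in\widehat{\mathcal M}. \tag{3.5}
$$

*The case $k=1$.* Choose $\xi$ so that $\epsilon=1-\xi^4$ satisfies $m2^m\epsilon<1$. For $\beta\in F$, the element $\rho=\rho_\beta$ lies in $\widehat{\mathcal M}$. Hence
$$
\epsilon^2-(1-\rho)^2=(\rho^2-\xi^4)(\epsilon+1-\rho^2)+(1-\rho)^2(\rho^2+2\rho)\in\widehat{\mathcal M}.
$$
Whenever $1-v^2\in\widehat{\mathcal T}$, it follows that
$$
2\epsilon\bigl(\epsilon+(1-\rho)v\bigr)=(1-\rho+\epsilon v)^2+\epsilon^2-(1-\rho)^2+\epsilon^2(1-v^2)\in\widehat{\mathcal M}.
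$$
Since $F$ spans, each $\gamma\ne0$ is a sum $\beta_1+\dots+\beta_q$ of $q\le m$ elements of $F$. In the identity
$$
b_\gamma=b_\gamma\rho_{\beta_1}\cdots\rho_{\beta_q}+\sum_{i=1}^q(1-\rho_{\beta_i})\,b_\gamma\rho_{\beta_1}\cdots\rho_{\beta_{i-1}},
$$
the first term lies in $\widehat{\mathcal T}$. Thus $b_\gamma+m\epsilon\in\widehat{\mathcal M}$. Summing over $\gamma$ puts a negative constant in $\widehat{\mathcal M}$.

*The case $k=2$.* Let $P_\gamma=(1-b_\gamma)^{2Lj}$, defined through $\psi$. Then
$$
1-P_\gamma=b_\gamma(2-b_\gamma)\sum_{0\le i<Lj}(1-b_\gamma)^{2i}\in y^\gamma\widehat{\mathcal T}.
$$
Choose $\beta$ with $\beta,\beta+\gamma\in F$. Then $y^\beta(1\pm P_\gamma)\in\widehat{\mathcal M}$, and (3.5) gives $e^{2j}-P_\gamma\in\widehat{\mathcal M}$.

Let $\mu=2^m-1$. The convex polynomial $(1-z)^{2Lj}$ minus its tangent at $z=-1/\mu$ is SOS. Evaluate this difference at each $b_\gamma$ and add. The linear terms cancel by (3.3), so
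$$
\sum_\gamma P_\gamma-\mu(1+1/\mu)^{2Lj}\in\widehat{\mathcal T}.
$$
Hence $e^{2j}-(1+1/\mu)^{2Lj}\in\widehat{\mathcal M}$. For large $L$, every term of this sequence is at most $-1$.

*The case $k\ge3$.* Work in $\mathcal R_{k-1}[z]$, where $z=(z_\gamma)_{\gamma\ne0}$. The *class* of a monomial $\prod z_\gamma^{e_\gamma}$ is $\sum e_\gamma\gamma\in\mathbb F_2^m$. Let $\mathcal T_0$ be the preordering generated by all $1-z_\gamma^2$, by $-1-\sum z_\gamma$, and by the squarefree monomials of class $0$. For $\beta\in F$, let $\mathcal N_\beta\ni1$ be the $\mathcal T_0$-module generated by the squarefree monomials with class in $F+\beta$. By (3.3),
$$
y^\beta\psi(\mathcal N_\beta)\subseteq\widehat{\mathcal M}. \tag{3.6}
$$

Put $\tau=e^{-(m+1)j^{k-2}}$. Fix a set $S$ of nonzero vectors, and let $\mathcal T_S$ be $\mathcal T_0$ with the polynomials $w_\gamma$ of Lemma 3.2 adjoined. We show that the hypothesis of that lemma holds for some $\mathcal N_\beta$. Since $\tau+z_\gamma\in\mathcal T_S$ for $\gamma\notin S$,
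$$
-\tfrac12-\sum_{\gamma\in S}z_\gamma\in\mathcal T_S. \tag{3.7}
$$
For $S=\varnothing$ this suffices, with $\beta=0$.

Otherwise let $N=\operatorname{span}S$, with basis $\gamma_1,\dots,\gamma_q\in S$. By $k$-richness there is $\beta\in F$ such that
$$
F'=\Bigl\{\alpha\in\mathbb F_2^q:\ \beta+\sum_i\alpha_i\gamma_i\in F\Bigr\}
$$
is $(k-2)$-rich. Put $Y_i=z_{\gamma_i}$ and $\Pi=Y_1\cdots Y_q$. For $\alpha\neq0$ and $\gamma=\sum\alpha_i\gamma_i$, put $s'_\alpha=z_\gamma\Pi^2/Y^\alpha$ if $\gamma\in S$, and $s'_\alpha=0$ otherwise. Each nonzero $s'_\alpha$ is a monomial of class $0$. By (3.7),
$$
-\sum_{\alpha\ne0}Y^\alpha s'_\alpha=-\Pi^2\sum_{\gamma\in S}z_\gamma\in\tfrac12\tau^{6m}+\mathcal T_S.
$$
So the substitution $(y,s)\mapsto(Y,s')$ sends every generator of $\mathcal T^*$, taken with margin $\tau^{6m+1}$, into $\mathcal T_S$. The induction hypothesis for $F'$ gives $-1\in\sum_{\alpha\in F'}Y^\alpha\mathcal T_S$. Since $Y^\alpha\in\mathcal N_\beta$ for $\alpha\in F'$, this is the hypothesis of Lemma 3.2.

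For any $c'$, and one large $L$ common to all $S$, we obtain $e^{-c'j^{k-1}}Z\pm P_S\in\mathcal N_\beta$, where $\beta$ depends on $S$. (The plus sign is trivial.) Now (3.6) and (3.5) give
$$
e^{(2-c')j^{k-1}}\psi(Z)-\psi(P_S)\in\widehat{\mathcal M}.
$$
Take $c'$ large and sum over $S$. This gives $-\psi(Z)\in\widehat{\mathcal M}$. Since $Z-1$ is SOS, $-1\in\widehat{\mathcal M}$. ∎

*Proof of Theorem 3.1 for $k<\infty$.* Take $\eta=e^{-j^k}$ and $\tau=\eta^{m+2}$. We apply Lemma 3.2 to the variables $y_i$ and the module $\sum_{\beta\in\mathcal F}y^\beta\mathcal T$.

For $I\subseteq[m]$, let $\mathcal T_I$ be $\mathcal T$ with the corresponding $w_i$ adjoined. If $\alpha\notin\mathbb F_2^I$, then $\tau+y^\alpha s_\alpha\in\mathcal T_I$. Hence
$$
-\frac\eta2-\sum_{0\ne\alpha\in\mathbb F_2^I}y^\alpha s_\alpha\in\mathcal T_I.
$$
Therefore $-1\in\sum_{\beta\in\mathcal F}y^\beta\mathcal T_I$. This is immediate for $I=\varnothing$. Otherwise it is Proposition 3.3 for $\mathcal F_I$ with margin $\tau^6$.

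Summing the conclusions of Lemma 3.2 over $I$ puts $-Z$, and hence $-1$, in the module. For a given real margin $e^{-\lambda}$, take the term $j=\lceil\lambda^{1/k}\rceil$ of this identity. ∎

### 3.3 Infinite index

A diagonal form $\langle a_1,\dots,a_q\rangle$ over a real field is *weakly isotropic* if $\sum a_i\sigma_i=0$ for sums of squares $\sigma_i$ that are not all zero. We use the following principle.

> **Bröcker–Prestel theorem** ([Br], [Pr, §8]). A regular quadratic form over a real field is weakly isotropic if two conditions hold. First, it is indefinite at every ordering. Second, for every valuation with real residue field at which it has at least two residue forms, one residue form is weakly isotropic.

**Lemma 3.4.** Let $F$ be $\infty$-rich in $\mathbb F_2^m$. Let $y_1,\dots,y_m$ be nonzero elements of a real field that are not all positive at any ordering. Then $\langle y^\beta:\beta\in F\rangle$ is weakly isotropic.

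*Proof.* We use induction on $m$. At each ordering, $\alpha\mapsto\operatorname{sign}y^\alpha$ is a nontrivial character. It is not constant on $F$, so the form is indefinite.

Let $v$ be a valuation as in the theorem, with value group $\Gamma$. Then $N=\{\alpha:v(y^\alpha)\in2\Gamma\}$ is a proper subspace. Take a basis $\gamma_1,\dots,\gamma_q$ of $N$, and units $Y_i$ equal to $y^{\gamma_i}$ up to squares.

Suppose that an ordering of the residue field makes all residues $\bar Y_i$ positive. By the Baer–Krull theorem, it lifts to an ordering at which $y^\gamma>0$ for all $\gamma$ in a basis of a complement of $N$. Then all $y_i$ are positive, which is excluded.

So no such ordering exists, and in particular $q\ge1$. By (R3), $F$ is $\infty$-rich in some coset of $N$. The residue form belonging to that coset is weakly isotropic by induction. ∎

*Proof of Theorem 3.1 for $k=\infty$.* Take indeterminates $w_\alpha$ for all $\alpha\in\mathbb F_2^m$. We claim that, in $\mathbb R[y,w]$,
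$$
-1\in\sum_{\beta\in\mathcal F}y^\beta\Sigma+\Bigl(1+\sum_\alpha y^\alpha w_\alpha^2\Bigr). \tag{3.8}
$$
If not, the right side extends to a maximal proper quadratic module, whose support $\mathfrak p$ is a prime ideal [Ma, §5.3]. Put $I=\{i:y_i\notin\mathfrak p\}$. If a sum of module elements lies in $\mathfrak p$, then so does each summand. Hence the residue field of $\mathfrak p$ is real, and $\langle y^\beta:\beta\in\mathcal F_I\rangle$ is not weakly isotropic over it. The relation in (3.8) shows that no ordering makes all $y_i$, $i\in I$, positive. So $I\ne\varnothing$, and Lemma 3.4 gives a contradiction.

Average a representation (3.8) over the sign changes of the $w_\alpha$. Each SOS becomes an element of the preordering of $\mathbb R[y,(w_\alpha^2)_\alpha]$ generated by the $w_\alpha^2$. Substitute
$$
w_\alpha^2=\frac{s_\alpha}\eta\quad(\alpha\ne0),\qquad w_0^2=\frac1\eta\Bigl(-\eta-\sum_{\alpha\ne0}y^\alpha s_\alpha\Bigr).
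$$
The ideal term vanishes. The multipliers have bounded degree and norm $\eta^{-O(1)}$. ∎

## 4. From refutations to Putinar certificates

We return to $\mathcal M$, with $k=k(\mathcal M)$ and $Q=[-1,1]^n$. Rescale the generators so that $\|g_i\|_Q\le1/2$. For $f$ as in Theorem 1.2(a), put
$$
a=\frac{f-\delta/2}3,\qquad \varepsilon=\frac\delta{12}.
$$
Then $\|a\|_Q\le1/2$, $a|_K\ge\varepsilon$, and $f/3=a+2\varepsilon$.

### 4.1 A Stengle identity inside the module

**Proposition 4.1.** There is an identity $ap=1+q$ in which $p$ and $q$ have certificates of degree $O(\Lambda)$ and height $e^{O(\Lambda)}$.

*Proof.* *Local systems.* For $z\in K$, let $I(z)$ index the inequalities active at $z$. For $z\in Q\setminus K$, let $I(z)$ index one violated inequality, or be empty if there is none. Choose $w_z=\rho_z^2-\|x-z\|^2$, with $0<\rho_z\le1$ so small that
$$
K_z=\{w_z\ge0,\ h=0,\ g_i\ge0\ (i\in I(z))\}\subseteq K.
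$$
Finitely many open balls $O_z$, with centre $z$ and radius $\rho_z/2$, cover $Q$. Each family $\mathcal F_{I(z)}$ has index at least $k$.

*Uniform refutations.* The pairs $(a,\varepsilon)$ with $\deg a\le D$, $\|a\|_Q\le1/2$ and $a|_K\ge\varepsilon\ge0$ form a compact semialgebraic set. By the finiteness theorem [BCR, §2.7], it is a finite union of basic closed sets.

On each of these sets, treat $\varepsilon$ and the coefficients of $a$ as variables. The conditions $x\in K_z$ and $a(x)\le0$ force $\varepsilon=0$. By the Krivine–Stengle theorem [BCR, §4.4], some $-\varepsilon^{2\nu}$ lies in the corresponding preordering. Specializing the parameters and multiplying by a small constant $c$ gives
$$
-c\,\varepsilon^{2\nu}\equiv\sum_{\alpha\in\mathbb F_2^{I(z)}}g^\alpha t_\alpha\pmod{(h)},\qquad t_\alpha\in\Sigma+w_z\Sigma-a\Sigma-aw_z\Sigma.
$$
All multipliers have uniformly bounded degrees and coefficients. We may assume $\|t_\alpha\|_Q\le1/2$ and $c\le1/e$.

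*Conversion.* Substitute $y_i=g_i$, $s_\alpha=t_\alpha$ and $\eta=c\varepsilon^{2\nu}$ in Theorem 3.1 for $\mathcal F_{I(z)}$. (No conversion is needed if $I(z)$ is empty.) Modulo $(h)$, this writes $-1$ as a sum of boundedly many terms $g^\beta\sigma W$ and $-a\,g^\beta\sigma W$, where $\beta\in\mathcal F$. Here $\sigma$ is SOS, and $W$ is a product of some of $w_z$, $1-g_i^2$ and $1-t_\alpha^2$. The $\sigma$ and the equality multipliers have degree $O(\Lambda)$ and norm $e^{O(\Lambda)}$ on $Q$.

On $O_z\cap Q$ we have $c\le W\le1$. For an integer $M\ge\Lambda$, replace each $W$ by
$$
\Bigl(\sum_{i\le M}\binom{1/2}i(W-1)^i\Bigr)^2.
$$
The result is an identity
$$
-1=q_z-ap_z+E_z,\qquad |E_z|\le e^{C\Lambda-cM}\ \text{ on }O_z\cap Q.
$$
Here $p_z$ and $q_z$ have certificates of degree $O(M)$ and height $e^{O(M)}$, and $\|E_z\|_Q\le e^{O(M)}$.

*Gluing.* Take the partition of Lemma 2.3 with a large multiple of $M$ as its parameter. Multiply the local identities by it and add. This gives $-1=q'-ap'+E$, where $p',q'$ obey the same bounds, $\deg E=O(M)$, and $\|E\|_Q\le e^{C\Lambda-cM}$.

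Let $M$ be a large multiple of $\lceil\Lambda\rceil$. Then Lemma 2.1 certifies $1+2E$. Put $p=2p'$ and $q=2q'+(1+2E)$. ∎

### 4.2 Eliminating the multiplier at a prescribed height

We use the elimination identity of [ZG, §6.2]. Before applying the Chebyshev polynomial we apply a bounded amplifier, whose degree controls the exchange between degree and height.

*Proof of Theorem 1.2(a).* By Lemma 2.1 there is a number $C_p=e^{O(\Lambda)}\geq1$ such that $C_p-p$ has a certificate of degree $O(\Lambda)$ and height $e^{O(\Lambda)}$.

For an odd integer $1\le L\le1/\varepsilon$, define the odd increasing polynomial
$$
\varphi(t)=\frac1{2L}\int_0^t\frac{T_L(v)^2}{v^2}\,dv.
$$
For $0\le v\le1$ we have $|T_L(v)|=|\sin(L\arcsin v)|\le\min(1,Lv)$. For $0\le v\le1/L$ we have $|T_L(v)|\ge2Lv/\pi$. Hence $\varphi(1)\le1$ and $\varphi(\varepsilon)\ge L\varepsilon/5$. Put
$$
N=\Bigl\lceil\frac{C\Lambda}{\sqrt{L\varepsilon}}\Bigr\rceil,\qquad \chi(t)=\frac{T_N(1-2\varphi(t))^2}{2C_p}.
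$$
On $[0,1]$ we have $\chi\le1/(2C_p)$. Since $T_N(1+v)\ge\frac12(1+\sqrt{2v})^N$ for $v\ge0$, a large $C$ gives $\chi\ge1$ on $[-1,-\varepsilon]$. Therefore
$$
R_0=t+\varepsilon+\chi,\qquad R_1=R_0-C_pt\chi
$$
are nonnegative on $[-1,1]$. The polynomials $\chi,R_0,R_1$ have degree $O(NL)$ and are bounded by $e^{O(N)}$ on $[-1,1]$. From $ap=1+q$ we get
$$
a+\varepsilon=\chi(a)\,q+\frac{C_p-p}{C_p}R_0(a)+\frac p{C_p}R_1(a).
$$

Replace $\chi,R_0,R_1$ by the SOS polynomials of Lemma 2.2, with $M$ a large multiple of $NL$. The right side becomes an element of $\mathcal M$. Since $|a|\le1/2$, it changes on $Q$ by at most $e^{O(NL)}4^{-M}$. Lemma 2.1 absorbs this error into the second $\varepsilon$ in $f/3=a+2\varepsilon$, because $\log(1/\varepsilon)=O(N)$. As $\log L=O(N)$ too, we obtain a certificate for $f$ with
$$
\text{degree}=O\bigl(\Lambda\sqrt{L/\varepsilon}\bigr),\qquad \log(\text{height})\le\frac{C_1\Lambda}{\sqrt{L\varepsilon}}.
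$$
Given $B\ge2C_1\Lambda$, let $L$ be the least odd integer that is at least $C_1^2\Lambda^2/(\varepsilon B^2)$. Then $L\le1/(4\varepsilon)+2\le1/\varepsilon$. The height is at most $e^B$, and the degree satisfies (1.2). ∎

## 5. A lower bound on cancellation

**Definition 5.1.** Let $F\subseteq\mathbb F_2^m$, and let $a\ge0$ be an integer. An *$a$-model* for $F$ consists of nonzero polynomials $y_1,\dots,y_m$ on some $\mathbb R^n$, $n\ge0$, and a compact set $X\subset\mathbb R^n$ with nonempty interior, such that:

1. the $y_i$ are not all positive at any point of some neighbourhood of $X$;
2. for every $j\ge1$ and all polynomials $p_\beta$ of degree at most $j$ that are nonnegative on $X$,
$$
\max_{\beta\in F}\|p_\beta\|_X\le e^{Cj^a}\Bigl\|\sum_{\beta\in F}y^\beta p_\beta\Bigr\|_X. \tag{5.1}
$$

**Proposition 5.2.** If $a\ge1$ and $F$ is not $a$-rich, then $F$ has an $a$-model.

**Proof strategy.** Failure of richness splits $F$ along the cosets of a subspace. We first combine the models of the pieces. Then we separate the cosets by new variables, at a scale where a single monomial dominates.

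**Lemma 5.3 (Merging).** Let $a\ge1$. Finitely many subsets of $\mathbb F_2^q$, each of which has an $a$-model, have a common $a$-model.

*Proof.* Write the models as $(z_{\iota,1},\dots,z_{\iota,q};X_\iota)$, in disjoint blocks of variables $x_\iota$. Choose a closed ball $X'_\iota\subseteq X_\iota$ on which no $z_{\iota,i}$ vanishes. Choose disjoint closed intervals $J_\iota$ for a new variable $x_0$. Put
$$
X=\bigcup_\iota\Bigl(J_\iota\times X_\iota\times\prod_{\iota'\ne\iota}X'_{\iota'}\Bigr),\qquad z_i=e_i(x_0)\prod_\iota z_{\iota,i}(x_\iota).
$$
Here $e_i$ is a polynomial whose sign on $J_\iota$ is the constant sign of $\prod_{\iota'\ne\iota}z_{\iota',i}$ on $\prod_{\iota'\ne\iota}X'_{\iota'}$.

Near the piece $\iota$ of $X$, each $z_i$ is $z_{\iota,i}$ times a positive function that does not involve $x_\iota$. This gives condition 1. Fixing the variables other than $x_\iota$ and applying (5.1) for the model $\iota$ bounds the $p_\beta$ on that piece. By (2.1), the bound extends to $X$ at a cost $C^j$. ∎

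**Lemma 5.4 (Separating cosets).** Let $F\subseteq\mathbb F_2^q\times\mathbb F_2^t$ and $a\ge0$. Suppose that $(z;X)$ is an $a$-model for every fibre $F_\gamma=\{\alpha:(\alpha,\gamma)\in F\}$. Take new variables $s_1,\dots,s_t$. Then $(z,s;\ X\times[-1,1]^t)$ is an $(a+2)$-model for $F$.

*Proof.* Condition 1 is inherited. Let the $p_\beta$ be as in condition 2, and not all zero. For $\beta=(\alpha,\gamma)$ expand
$$
s^\gamma p_\beta=\sum_{\kappa\in\{0,\dots,j+1\}^t}c_{\beta,\kappa}(x)\,s^\kappa,\qquad\text{and put}\quad G=\sum_\beta z^\alpha s^\gamma p_\beta.
$$
Let $H=C_1j^a$ with $C_1$ large, and let $\omega_\kappa=\exp\bigl(H\sum_i(\kappa_i-j-1)^2\bigr)$. Choose $(\beta^*,\kappa^*)$ maximizing $\omega_\kappa\|c_{\beta,\kappa}\|_X$, and normalize so that $\|c_{\beta^*,\kappa^*}\|_X=1$. Then
$$
\|p_\beta\|_{X\times[-1,1]^t}\le(j+2)^te^{tH(j+1)^2}\le e^{Cj^{a+2}}. \tag{5.2}
$$

Put $\rho_i=e^{2H(\kappa_i^*-j-1)}\le1$. Since $\omega_\kappa/\omega_{\kappa^*}=\rho^{\kappa-\kappa^*}e^{H\|\kappa-\kappa^*\|^2}$, maximality gives
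$$
\|c_{\beta,\kappa}\|_X\,\rho^{\kappa-\kappa^*}\le e^{-H\|\kappa-\kappa^*\|^2}.
$$
So at each point $s=(\pm\rho_1,\dots,\pm\rho_t)$, and for $x\in X$,
$$
|s^{\gamma-\kappa^*}p_\beta-c_{\beta,\kappa^*}|\le\epsilon:=\sum_{0\ne\kappa\in\mathbb Z^t}e^{-H\|\kappa\|^2}=O(e^{-H}).
$$

Let $\gamma^*=\kappa^*\bmod2$. If $\gamma=\gamma^*$, then $c_{\beta,\kappa^*}+\epsilon\ge0$ on $X$. If $\gamma\ne\gamma^*$, then $s^{\gamma-\kappa^*}$ takes both signs, so $|c_{\beta,\kappa^*}|\le\epsilon$ on $X$. In particular, $\beta^*$ lies over $\gamma^*$.

The coefficient of $s^{\kappa^*}$ in $G$ therefore differs by $O(\epsilon)$ on $X$ from
$$
\sum_{\alpha\in F_{\gamma^*}}z^\alpha\bigl(c_{(\alpha,\gamma^*),\kappa^*}+\epsilon\bigr).
$$
By (5.1), this sum has norm at least $(1-\epsilon)e^{-Cj^a}$, with $C$ independent of $C_1$. For large $C_1$, the coefficient has norm at least $\frac12e^{-Cj^a}$. By (2.1), $\|G\|_{X\times[-1,1]^t}\ge e^{-C(j^a+j)}$. Together with (5.2), this proves the lemma. ∎

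*Proof of Proposition 5.2.* If $a=1$, some nontrivial character is constant on $F$. Take $n=0$, and let $y_i=\pm1$ be the value of this character at the $i$th unit vector.

For $a\ge2$ we are free to change the basis of $\mathbb F_2^m$. Indeed, pass from a model $y$ to $(y^{\gamma_1},\dots,y^{\gamma_m})$, where $\gamma_1,\dots,\gamma_m$ is another basis. Condition 1 is preserved. Each weight changes by the square of a fixed nonzero polynomial. By (2.1), applied on a ball where that polynomial does not vanish, this costs a factor $C^j$ in (5.1).

If $a=2$, choose coordinates in which the first unit vector is not a difference of points of $F$. With $q=1$, each fibre $F_\gamma$ has at most one point. The constant $z_1=-1$ on $\mathbb R^0$ is then a common $0$-model, and Lemma 5.4 applies.

If $a\ge3$, there is a subspace $N\ne0$ such that $F$ is not $(a-2)$-rich in any coset of $N$. Choose coordinates with $N=\mathbb F_2^q\times0$. Induction and Lemma 5.3 give a common $(a-2)$-model for the fibres, and Lemma 5.4 applies again. ∎

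## 6. Fixed modules attaining the bound

We prove Theorem 1.2(b). Let $k=k(\mathcal F)$, and put $\varepsilon=5\delta$ and $\ell=\log(1/\varepsilon)$. Throughout, $\varepsilon$ is small.

### 6.1 The fixed examples

*Finite index.* Choose a face $F=\mathcal F_I$ that is not $(k+1)$-rich, and a $(k+1)$-model $((y_i)_{i\in I};X)$ for it in variables $x\in\mathbb R^n$. Put $\Pi=\prod_{i\in I}y_i$.

Choose a polynomial $w$ that is positive on $X$ and such that $\{w\ge0\}$ lies in the neighbourhood of Definition 5.1. To obtain it, apply Weierstrass approximation on a large ball and subtract a high power of a suitable multiple of $\|x\|^2$.

Take a new variable $u$ and write $P^\sharp=u^{2\deg P}P(x/u^2)$. Consider the nonzero polynomials
$$
y_i^\sharp\quad(i\in I),\qquad w^\sharp,\qquad (\Pi^\sharp)^2-u^{4\deg\Pi+2}.
$$
Choose a direction in $(u,x)$-space with $u>0$ on which none of their lowest homogeneous parts vanishes. Multiply each polynomial by $u^2$ or by $-u^3$, so that its lowest part becomes positive in this direction. This preserves all signs on $\{u<0\}$. Call the results $g_i$, $W_1$ and $W_2$ respectively.

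Add variables $v_0,v_1,v_2$ and impose the equations
$$
v_1^2=W_1,\qquad v_2^2=W_2,\qquad u^2+\|x\|^2+v_0^2+v_1^2+v_2^2=1.
$$
Put $W_0=1-u^2-\|x\|^2-W_1-W_2$.

Suppose that a feasible point has $u<0$. Then $\zeta=x/u^2$ satisfies $w(\zeta)\ge0$, $\Pi(\zeta)^2\ge u^2>0$, and $y_i(\zeta)\ge0$ for all $i\in I$. So all $y_i(\zeta)$ are positive, which is excluded. Hence $u\ge0$ on $K$.

*Infinite index.* Take $n=1$, $I=\{1\}$, $F=\mathbb F_2$, and
$$
g_1=u\bigl((u+x)^2+u^4\bigr),
$$
with the single equation $v_0^2=W_0:=1-u^2-x^2$. Again $u\ge0$ on $K$.

In both cases, for $i\notin I$ let $g_i$ be the defining polynomial of the sphere. The module is Archimedean with $r=1$. The point with $v_0=1$ and all other coordinates zero is feasible, and all $g_i$ vanish there. Thus $k(\mathcal M)=k$. The objective $f_\delta=(u+\varepsilon)/5$ has $\|f_\delta\|_Q\le1$ and $\min_Kf_\delta=\delta$.

### 6.2 Bounds on the feasible side

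Take a certificate for $f_\delta$ of degree $d$ and height at most $e^B$. Multiply it by $5$, average over the signs of the $v_i$, and substitute $v_i^2=W_i$. The equality terms and the terms with $\beta\notin F$ disappear, and we obtain
$$
u+\varepsilon=\sum_{\beta\in F}g^\beta P_\beta(u,x),\qquad \deg P_\beta=O(d). \tag{6.1}
$$
At any complex point, $P_\beta$ is the mean of the values $5\sigma_\beta(u,x,\pm\sqrt{W_i})$. In particular, $P_\beta\ge0$ at real points where all $W_i\ge0$.

There is an invertible matrix $\mathsf A$ such that $W_i\ge0$ and $g_i\ge c\varepsilon^C$ $(i\in I)$ on $\mathsf A[\varepsilon,1]^{n+1}$. For finite $k$, take short columns close to the chosen direction. For $k=\infty$, take $\mathsf A=\frac12\mathrm{Id}$. All terms of (6.1) are nonnegative on this set, so
$$
0\le P_\beta\le M_0\quad\text{on }\mathsf A[\varepsilon,1]^{n+1},\qquad M_0=C\varepsilon^{-C}\ge1. \tag{6.2}
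$$
For $k=\infty$ we can and do take $M_0=C\varepsilon^{-3}$.

### 6.3 Growth on a slice outside the feasible set

Let $\mathbb D_\rho\subset\mathbb C^{n+1}$ be the closed polydisc of radius $\rho$ about $0$. Put $M_1=\max\{1,\max_\beta\|P_\beta\|_{\mathbb D_{2\varepsilon}}\}$.

**Lemma 6.1.** $\log(M_1/M_0)\ge c\Lambda$.

*Proof.* For $k=\infty$, evaluate (6.1) at $(-2\varepsilon,2\varepsilon)$, where $g_1=-32\varepsilon^5$. This gives $M_1\ge\varepsilon^{-4}/32$, which suffices.

Now let $k<\infty$. At $u=-2\varepsilon$ and $x=4\varepsilon^2\zeta$ we have $g_i=c_iy_i(\zeta)$ with $0<c_i\le1$. Define $p_\beta(\zeta)=c^\beta P_\beta(-2\varepsilon,4\varepsilon^2\zeta)$, and add $\varepsilon$ to $p_0$. Then
$$
\sum_{\beta\in F}y^\beta p_\beta=0.
$$
On the nonempty set $X'=X\cap\{|\Pi|\ge2\varepsilon\}$ we have $p_\beta\ge0$ and $p_0\ge\varepsilon$.

Each $p_\beta$ is bounded by $2M_1$ on the polydisc of radius $1/(2\varepsilon)$. Let $p'_\beta$ be its Taylor polynomial of degree less than $j$. By Cauchy's estimates,
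$$
\|p_\beta-p'_\beta\|_X\le\theta:=M_1(C\varepsilon)^j.
$$
Put $\mu=\max_\beta\|p'_\beta+\theta\|_X$, so that $\mu\ge\varepsilon$. The polynomials
$$
q_\beta=\Pi^{2j}(p'_\beta+\theta)+(2\varepsilon)^{2j}\mu
$$
have degree $O(j)$. They are nonnegative both on $X'$ and on $X\setminus X'$. Moreover,
$$
\Bigl\|\sum_\beta y^\beta q_\beta\Bigr\|_X\le C^j(\theta+\varepsilon^{2j}\mu).
$$
Apply (5.1) to the $q_\beta$. Then divide by $\Pi^{2j}$ on a fixed ball in $X$ where $\Pi\ne0$, and use (2.1). The result is
$$
\mu\le e^{Cj^{k+1}}\bigl(M_1\varepsilon^j+\varepsilon^{2j}\mu\bigr).
$$
Take $j=\lfloor(\ell/2C)^{1/k}\rfloor$, so that $e^{Cj^{k+1}}\le\varepsilon^{-j/2}$. Then $\varepsilon\le\mu\le2M_1\varepsilon^{j/2}$. Hence $\log M_1\ge c\ell^{1+1/k}$, whereas $\log M_0=O(\ell)$. ∎

### 6.4 Comparison of degree and height

We need the harmonic-measure estimate for a slit disc. Let $H\ge0$. If a univariate polynomial $\phi$ satisfies $|\phi|\le e^H$ on the unit disc and $|\phi|\le1$ on $[0,1]$, then
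$$
\log|\phi(z)|\le2H\sqrt{|z|}\qquad(|z|\le1). \tag{6.3}
$$
To see this, apply the maximum principle on the upper half-disc to
$$
\log|\phi(\zeta^2)|-\frac{2H}\pi\arg\frac{1+\zeta}{1-\zeta},
$$
and note that the argument is at most $2|\zeta|$.

*Proof of Theorem 1.2(b).* Fix a small $\rho_0>0$ and a large $C_2$. Suppose that $C_2\varepsilon\le\rho\le\rho_0$ and that all $|P_\beta|\le M_0e^H$ on $\mathbb D_\rho$.

Use the coordinates $t=\mathsf A^{-1}(u,x)-(\varepsilon,\dots,\varepsilon)$. The polydisc $|t_i|\le c\rho$ lies in $\mathbb D_\rho$. The bound (6.2) holds on $[0,c\rho]^{n+1}$. On $\mathbb D_{2\varepsilon}$ we have $|t_i|\le C\varepsilon$. Applying (6.3) in one coordinate after another gives $\log(M_1/M_0)\le CH\sqrt{\varepsilon/\rho}$. By Lemma 6.1,
$$
\Lambda\le CH\sqrt{\varepsilon/\rho}. \tag{6.4}
$$

By (6.2) and (2.1), we may take $\rho=\rho_0$ and $H=Cd$. Hence
$$
d\ge c\Lambda\varepsilon^{-1/2}. \tag{6.5}
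$$

It remains to prove $dB\ge c\Lambda^2/\varepsilon$. If $B/d>\rho_0$, this follows from (6.5). If $B/d<C_2\varepsilon$, it follows from $B\ge\Lambda$.

In the remaining case take $\rho=B/d$. On $\mathbb D_\rho$ we have $W_0=1+O(\rho^2)$ and, when present, $W_1,W_2=O(\rho^2)$. So the points $(u,x,\pm\sqrt{W_i})$ have real parts in $[-2,2]$ and imaginary parts $O(\rho)$. By (2.2), $|P_\beta|\le5e^{B+Cd\rho}$ on $\mathbb D_\rho$, and we may take $H=CB$. Now (6.4) reads $\Lambda\le C\sqrt{\varepsilon dB}$. ∎

## 7. Values of the index and consequences for SOS optimization

### 7.1 Explicit families

**Proposition 7.1.**

1. For the family of all products of at most $s$ constraints, $k_I=\infty$ if $|I|\le2s$, and $k_I=1$ otherwise.
2. Let $[m]=I_1\sqcup I_2$ with $|I_1|,|I_2|\ge2$. The family $\mathbb F_2^{I_1}\cup\mathbb F_2^{I_2}$ has index $2$.

*Proof.* (1) If $|I|\le2s$, apply (R2). Otherwise the all-ones vector is not a sum of two members.

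(2) Every face is $2$-rich. Take a face with two indices from each block, and let $N=\{(v,v):v\in\mathbb F_2^2\}$. Each coset of $N$ is a plane containing at most two members of the family. So this face is not $3$-rich. ∎

### 7.2 Every index occurs

**Proposition 7.2.** Every $k\in\{1,2,\dots,\infty\}$ is the index of a product family.

*Proof.* We first note that if $F_0$ is $i$-rich in $N_0$, then $F_0\times W$ is $i$-rich in $N_0\times W$. This is clear for $i\le2$. For the induction step, a subspace inside $0\times W$ has a coset contained in $F_0\times W$. For any other subspace, project it to $N_0$ and take a coset lying over a good coset of the projection.

By Proposition 7.1 we may assume $3\le k<\infty$. By induction there is a set $F_0\subseteq\mathbb F_2^q$ that is $(k-2)$-rich but not $(k-1)$-rich. Necessarily $q\ge2$. Let $m=qt$ with $t$ large, and let $N_0\cong\mathbb F_2^q$ be the diagonal in $\mathbb F_2^m=(\mathbb F_2^q)^t$. Its nonzero vectors have Hamming weight at least $t$.

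*A random family.* Independently for each coset of $N_0$, choose its intersection with $\mathcal F$ uniformly among the subsets that are not $(k-1)$-rich in that coset. Each allowed choice has probability at least $p=2^{-2^q}$. By construction, $\mathcal F$ is never $(k+1)$-rich.

For an affine subspace $A$ of positive dimension, let $\pi_i(A)$ be the probability that $\mathcal F\cap A$ is not $i$-rich in $A$. We claim that
$$
\pi_i(A)\le e^{-c|A|} \tag{7.1}
$$
for all $A$ when $i\le k-2$, and for $\dim A\ge C$ when $i\le k$. The constants do not depend on $t$.

*Small subspaces.* Let $i\le k-2$. If the direction of $A$ does not contain $N_0$, then $A\subseteq\mathcal F$ is an allowed outcome. If it does, then $\mathcal F\cap A\cong F_0\times W$ is an allowed outcome. So $\pi_i(A)\le1-p^{|A|}$, which proves (7.1) in bounded dimension.

*Large subspaces.* We use induction on $i$. For a nonzero direction $\nu$ of $A$, there are at least $|A|/2^{q+1}$ pairs $\{\alpha,\alpha+\nu\}\subseteq A$ lying in distinct cosets of $N_0+\langle\nu\rangle$. They are contained in $\mathcal F$ independently, each with probability at least $p^2$. Thus
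$$
\pi_1(A)\le\pi_2(A)\le|A|(1-p^2)^{|A|/2^{q+1}}.
$$
Let $3\le i\le k$. The direction of $A$ has at most $2^{(\dim A)^2}$ subspaces $N$. For each, at least $|A|/(2^q|N|)$ cosets of $N$ in $A$ lie in distinct cosets of $N+N_0$, and their intersections with $\mathcal F$ are independent. By (7.1) for $i-2$,
$$
\pi_i(A)\le2^{(\dim A)^2}e^{-c|A|/2^q}.
$$
This proves the claim.

*The faces.* Condition on the event $\mathcal E$ that $\mathcal F$ contains every vector of weight at most $\sqrt t$. These vectors lie in distinct cosets of $N_0$, so $\Pr\mathcal E\ge p^{(m+1)^{\sqrt t}}$. There are three kinds of faces.

- If $|I|\le\sqrt t$, the face is all of $\mathbb F_2^I$.
- If $\sqrt t<|I|\le t/2$, then the points of $\mathbb F_2^I$ and the other vectors of weight at most $\sqrt t$ lie in pairwise distinct cosets. Conditioning only adds points to the face, so it fails to be $k$-rich with probability at most $e^{-c2^{\sqrt t}}$.
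- If $|I|>t/2$, the failure probability is at most $e^{-c2^{t/2}}/\Pr\mathcal E$.

The sum of these probabilities over all $2^m$ faces tends to $0$ as $t\to\infty$. So some outcome is a product family of index exactly $k$. ∎

This proves Theorem 1.2(c).

### 7.3 Relaxation error

For a fixed objective $f$, let $e(d,B)$ be the infimum of all $\varepsilon>0$ for which $f-\min_Kf+\varepsilon$ has a certificate of degree at most $d$ and height at most $e^B$.

**Corollary 7.3.** Let $k=k(\mathcal M)$. For large $d$ and $C\log^{1+1/k}d\le B\le\infty$,
$$
e(d,B)=O\left(\frac{\log^{2+2/k}d}{d\,\min(d,B)}\right).
$$
The modules of Section 6 attain this order for $f=u$.

*Proof.* For the upper bound, apply (1.2) with $\delta$ a large multiple of the displayed quantity.

For the lower bound, consider a certificate for $u+\varepsilon$. If $\varepsilon\ge d^{-1/2}$ there is nothing to prove. Adding a constant, we may assume $\varepsilon\ge d^{-3}$, at the cost of replacing $B$ by $B+1$. Then $\log(1/\varepsilon)\asymp\log d$, and Theorem 1.2(b) applies. ∎

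For example, an Archimedean sum of two preorderings has worst-case error $\Theta(\log^3d/d^2)$.

## 8. Related work

**Effective bounds for general presentations.** The bounds in [NS, BM, HVZ] have exponents that depend on the constraints. The universal orders with two logarithms and with one were proved in [ZG]. They were also announced, with Lean certificates, in [TB], which in addition gives degree $O(\delta^{-1/4})$ under the linear independence constraint qualification. Theorem 1.2 assumes no regularity.

**Ideas taken from Zhao and Gan.** The polynomial-size Stengle identity in Section 4.1 is a local form of [ZG, Lemma 4.1], proved differently. The use of Newman's product to handle generator products comes from their Section 5, and the case $k=1$ of Proposition 3.3 plays the role of their product conversion. The Gaussian weights in Lemma 5.4 are modelled on the functional in [ZG, Lemma 7.1], which corresponds to the $2$-model $(s_1,s_2,-s_1s_2)$. Our example for $k=\infty$ is a variant of those in [ZG, §9] and [TB, Example 2.7].

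**Fewer products.** Jacobi and Prestel [JP] used the Bröcker–Prestel principle to show that $2^{m-1}+1$ products suffice in Schmüdgen's theorem. Section 3.3 follows their method, and (R2) is their counting argument. Finite richness can be read as a graded version of the passage to residue forms.

**Lower bounds and coefficient size.** Degree lower bounds from extremal polynomial inequalities go back to Stengle [St]; see also [BS]. Trade-offs between degree and coefficient size were studied for Boolean threshold polynomials in [STT]. Baldi and Kočvara [BK] document the need for high precision in moment-SOS computations.

## 9. Discussion

The exponent $1+1/k$ has the same origin in both proofs. Passing from the cosets of a subspace to the whole space multiplies the logarithmic size by $j^2$. In the upper bound this factor comes from Newman's product, and in the lower bound from the Gaussian weights. The base cases supply the exponents $2$ and $3/2$, and the recursion supplies the others.

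Sharpness is a worst-case statement for each product family, and an individual module may converge faster than its index guarantees. The examples of Section 6 use up to three equations, and their number of variables depends on the family. The constants are not explicit. Theorem 1.2(a) does not cover heights below $e^{C\Lambda}$.
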